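# Graded Falsification without Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

When experts may be skeptical about induction, an expert who knows nothing can pass any test of a given significance level. We examine tests that report the level at which a theory is rejected. For every function $\varphi(\epsilon)$ that vanishes with $\epsilon$, however slowly, we construct a test with two properties. Every true finitely additive theory is rejected at level $\epsilon$ with probability at most $\epsilon$. Every countably additive mixed strategy is rejected with probability at least $\varphi(\epsilon)$, on some path and for arbitrarily small $\epsilon$. The test uses only finite-horizon forecasts and reaches each verdict by a deadline. No measurable test that rejects in finite time and has the first property can keep the second probability bounded away from zero. Fines can separate informed experts, skeptics included, from uninformed experts who fear the worst case if and only if the disutility of fines is unbounded. We also characterize the classes of theories for which such tests with deadlines exist. Induction plays no role in the characterization.

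## 1 Introduction

Hume argued that no number of white swans justifies the belief that all swans are white. Popper replied that science can do without this belief, since a single black swan refutes the claim. On his account, empirical discipline comes from the possibility of refutation.

Al-Najjar, Pomatto and Sandroni (2013), henceforth APS, raised an economic objection to this reply. In their model an expert, Bob, announces a finitely additive probability over infinite sequences of outcomes. A tester, Alice, must be unlikely to reject him if his theory is true. If Bob is required to believe in induction, Alice has a test that can expose him when he knows nothing. If he may doubt induction, he can choose his theory at random so as to pass any test with high probability, whatever the data. APS conclude that falsification needs induction once theories are produced strategically.

Their impossibility result concerns a test with one significance level, known to Bob. But refutations come in degrees. A theory may be contradicted by an event to which it gave one chance in twenty, or one chance in a billion. Statistical practice records this difference, and a contract can make penalties depend on it. So, we ask whether an uninformed expert can imitate an informed one when Alice reports how severely his theory was refuted.

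We show that he cannot. Fix any function $\varphi(\epsilon)$ that tends to zero with $\epsilon$, such as $1/\log\log(1/\epsilon)$ for small $\epsilon$. We construct a test under which a true theory, inductive or skeptical, is rejected at level $\epsilon$ with probability at most $\epsilon$. For every countably additive mixed strategy there is a path on which, for arbitrarily small $\epsilon$, Bob is rejected at level $\epsilon$ with probability at least $\varphi(\epsilon)$. Severe refutations are then more likely for the uninformed expert than for an informed one by an unbounded factor. The test never asks what Bob thinks of a universal claim. It reads his forecasts of finite-horizon events, and for each level it sets a date by which the verdict is known.

Our second result shows that this is as far as Alice can go. Against any measurable test that rejects in finite time and protects all theories, Bob has a strategy whose probability of rejection vanishes with $\epsilon$. The two results identify what induction contributes. With it, the worst-case probability of rejecting an uninformed expert can be one at every level. Without it, Bob can make this probability vanish, but Alice can prevent it from vanishing at any prescribed rate.

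The distinction matters for contracts. Suppose that Alice pays for a theory and fines its author as evidence against it accumulates. If the disutility of fines is unbounded, there is a contract that costs every informed expert arbitrarily little in expectation and costs every uninformed expert an infinite amount in the worst case. If it is bounded, no contract separates the two by any margin. Thus, in this screening problem, induction is needed only when the stakes are bounded.

Finally, we let Alice restrict both Bob and Nature to an arbitrary class of theories. We give a necessary and sufficient condition for tests with deadlines to defeat every rate $\varphi$. The condition involves only finite-horizon probabilities, so it cannot distinguish a skeptic from a believer in induction. It holds, for instance, for the exchangeable and the stationary theories.

None of this contradicts the theorem of APS. Bob can still protect himself at any level chosen in advance. The levels at which he is exposed depend on his strategy and may be very small. As in APS, informed experts are assumed to report truthfully, and uninformed experts are judged by the worst case.

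Section 1.1 reviews related work, and section 2 defines the main concepts. Section 3 gives the results for unrestricted theories. Section 4 treats arbitrary classes of theories, and section 5 concludes. The test and the proofs are in the Appendix.

### 1.1 Related Literature

Foster and Vohra (1998) showed that calibration tests can be passed without knowledge. Lehrer (2001), Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) extended this to large classes of tests. Vovk and Shafer (2005) obtain a manipulation result for sequential bets on next-period forecasts, which also produce graded evidence. Our test is not of that kind, since it reads forecasts about histories that do not occur.

Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a) construct non-manipulable tests for countably additive theories. APS (see also their 2014 article) and Pomatto, Al-Najjar and Sandroni (2014) show that no such test survives when all finitely additive theories, or all of Savage's, must be protected. Their positive results assume induction or merging of opinions. Even under countable additivity, tests that accept in finite time are manipulable at each level (Olszewski and Sandroni (2009b)). Pomatto (2021) characterizes the classes of theories that can be tested at a fixed level by tests with deadlines, and closed convex classes are not among them. So, our positive results also add to the countably additive model, where each level of our test is manipulable by itself.

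Several ingredients are borrowed. Rejecting a theory when a black swan arrives unexpectedly late is the device of APS and of Olszewski and Sandroni (2011). The screening problem follows Olszewski and Sandroni (2009a, 2011), and the force of rare, large penalties is familiar from Mirrlees (1999). The way we avoid a skeptic's doubts resembles Drewnowski's (1972) observation that a finitely additive measure is countably additive along a suitable subsequence of any disjoint sequence of events. Lemma 2 below is the minimax argument of APS. Lemma 3 is a version of the control measure theorem of Bartle, Dunford and Schwartz (1955).

## 2 Basic Concepts

### 2.1 Setup

One outcome, 0 or 1, is observed in each period. A *path* is an element $\omega$ of $\{0,1\}^\infty$, and the *cylinder* $\omega^t$ is the set of paths that share its first $t$ outcomes. A *finite-horizon event* is a finite union of cylinders. These are the sets that are both open and closed in the product topology.

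Let $\Sigma$ be a $\sigma$-algebra containing the cylinders. A *theory* is a finitely additive probability on $\Sigma$, and $\Delta$ is the set of theories. We endow $\Delta$ with the $\sigma$-algebra generated by the maps $P\mapsto P(E)$, $E\in\Sigma$. At period 0, Alice announces a test and then Bob announces a theory.

### 2.2 Induction

We use the APS notion of induction in the form in which it enters their proofs. A theory is *inductive* if $P(\omega^t)\to P(\{\omega\})$ for every path $\omega$, and *skeptical* otherwise. A skeptic reserves some probability for a first black swan that lies beyond every date.

Every theory $P$ agrees on finite-horizon events with a unique countably additive Borel probability $\bar P$. A path $\omega$ is an *atom* of $\bar P$ if $\inf_t P(\omega^t)>0$. Finite-horizon forecasts cannot reveal whether Bob is skeptical, because they are the same under $P$ and $\bar P$.

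### 2.3 Empirical tests

**Definition 1** A *graded test* assigns to each theory $P$ and each level $\epsilon\in(0,1)$ a union of cylinders $R^P_\epsilon$, with $R^P_\epsilon\subseteq R^P_{\epsilon'}$ whenever $\epsilon\le\epsilon'$. We require $\{P:\omega^t\subseteq R^P_\epsilon\}$ to be measurable for every cylinder and every level. The test is *finite* if every $R^P_\epsilon$ is a finite-horizon event.

Bob is *rejected at level $\epsilon$* if the realized path lies in $R^P_\epsilon$. Rejection always occurs in finite time. In a finite test there is also a deadline, depending on $P$ and $\epsilon$, after which rejection at that level is no longer possible. The infimum of the levels at which Bob is rejected is his $p$-value.

**Definition 2** A graded test *controls for type-I error* if $P(R^P_\epsilon)\le\epsilon$ for every theory $P$ and every level $\epsilon$.

### 2.4 Strategic forecasting

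A *strategy* is a countably additive probability $\zeta$ on $\Delta$. This includes the finitely supported strategies of APS. Our positive results would be easy if these were the only ones, so it is important that Bob may randomize over a continuum of theories.

**Definition 3** The *exposure* of a strategy $\zeta$ at level $\epsilon$ is
$$e_\zeta(\epsilon)=\sup_\omega\ \zeta(\{P:\omega\in R^P_\epsilon\}).$$

A *rate* is a function $\varphi:(0,1)\to(0,1]$ with $\varphi(\epsilon)\to0$ as $\epsilon\to0$.

The results of APS provide two benchmarks. If a test controls for type-I error, then for every $\epsilon$ and every $\delta>0$ some strategy has $e_\zeta(\epsilon)\le\epsilon+\delta$. If instead Bob must announce an inductive theory, their test, applied at each level, gives $e_\zeta(\epsilon)=1$ for every $\zeta$ and $\epsilon$.

## 3 Falsification without induction

**Theorem 1** *Let $\varphi$ be any rate. There is a finite graded test that controls for type-I error, depends only on the probabilities of finite-horizon events, and has the following property. For every strategy $\zeta$ there is a path $\omega$ such that, for arbitrarily small levels $\epsilon$,*
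$$\zeta(\{P:\omega^t\subseteq R^P_\epsilon\})\ \ge\ \varphi(\epsilon)\quad\text{for some period } t.$$

**Theorem 2** *Consider any graded test that controls for type-I error. Let $\psi$ be a rate with $\psi(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. There is a strategy $\zeta$ such that $e_\zeta(\epsilon)\le\psi(\epsilon)$ for arbitrarily small levels $\epsilon$. In particular, $e_\zeta(\epsilon)\to0$ as $\epsilon\to0$.*

Theorem 1 shows that no strategy reproduces the error rates of an informed expert, even up to a constant factor or a power. Since the rejection takes place on a cylinder, the conclusion about exposure also holds when Nature is confined to a countable dense set of paths, as in the first model of APS.

Theorem 2 shows that Theorem 1 is sharp in two respects. The rate $\varphi$ cannot be replaced by a positive constant. And when $\varphi(\epsilon)/\epsilon\to\infty$, "arbitrarily small levels" cannot be replaced by "all sufficiently small levels."

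The test of Theorem 1 combines two devices, neither of which works alone. In odd periods, Alice follows the outcome that Bob regards as less likely. This produces a sequence whose first $r$ terms he gives probability at most $2^{-r}$. Bob can neutralize this device by making the sequence uniformly random.

In even periods, Alice watches for black swans. Under any theory, the probabilities that the first black swan arrives at dates $1,2,3,\dots$ form a convergent series. So, she can cut the late dates into consecutive finite intervals such that arrival in the $r$-th interval is as unlikely as she wishes. This device fails against a skeptic, who may give large probability to the union of the intervals.

Alice therefore rejects at her $r$-th level when a black swan arrives in the $r$-th interval *and* the odd outcomes follow Bob's unlikely sequence for $r$ steps. The second condition removes the skeptic's objection, because the tail of the union is now contained in finite-horizon events of vanishing probability. It leaves Bob only $r$ binary choices with which to hide. He can also randomize the intervals, but every late date belongs to one of them. Hence, for infinitely many $r$, he is caught with probability at least $8^{-r}$. This bound does not depend on how severe Alice has made her $r$-th level.

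The difficulty in Theorem 2 is that the minimax theorem gives a different strategy for each level, and their limit need not be a countably additive strategy. The proof builds these strategies as successive refinements of one another, so that they converge.

### 3.1 Screening

A *contract* pays Bob a fee and charges him a cumulative fine $F^P_t(\omega)\ge0$. The fine depends on his theory and on the first $t$ outcomes, and is nondecreasing in $t$. A *disutility function* is a nondecreasing $d:[0,\infty)\to[0,\infty)$ with $d(0)=0$. Bob does not discount, so his *cost* is
$$D^P(\omega)=\sup_t d(F^P_t(\omega)).$$

An informed expert compares the fee with his expected cost,
$$\int D^P\,dP=\sup_{K>0}\int\min\{D^P,K\}\,dP.$$
This expression includes the fines that a skeptic expects to pay beyond every date. An uninformed expert who uses the strategy $\zeta$ compares the fee with his worst-case cost, $\sup_\omega\int D^P(\omega)\,d\zeta(P)$.

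**Theorem 3** *(i) Suppose that $d$ is bounded. If a contract has expected cost at most $c$ for every informed expert in $\Delta$, then for every $\delta>0$ some finitely supported strategy has worst-case cost at most $c+\delta$.*

*(ii) Suppose that $d$ is unbounded, and fix $\eta>0$. There is a contract with expected cost at most $\eta$ for every informed expert in $\Delta$, under which every strategy has infinite expected cost on some path. This remains true if informed experts evaluate fines by any other given disutility function $\tilde d$.*

Part (i) is the APS impossibility result, stated for contracts. In part (ii), any fee worth more than $\eta$ attracts all informed experts, and no fee attracts an uninformed one. Informed experts may be far more averse to large fines than uninformed ones. So, an expressed faith in induction and unbounded stakes are alternative ways of solving the same adverse selection problem.

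## 4 Testable classes of theories

Now let Bob and Nature both be restricted to a nonempty class $\Lambda\subseteq\Delta$. Tests and strategies are defined on $\Lambda$, with the $\sigma$-algebra inherited from $\Delta$, and type-I error is controlled only for theories in $\Lambda$. For a finite graded test, exposure becomes
$$e^\Lambda_\zeta(\epsilon)=\sup_{Q\in\Lambda}\int Q(R^P_\epsilon)\,d\zeta(P).$$

**Definition 4** A theory $P$ *dominates* $\Lambda$ on a set $C$ if for every $a>0$ there is $b>0$ such that every finite-horizon event $E\subseteq C$ with $P(E)\le b$ has $Q(E)\le a$ for all $Q\in\Lambda$. A theory $P\in\Lambda$ is *safe* if, for every path $\omega$, either $\omega$ is an atom of $\bar P$ or $P$ dominates $\Lambda$ on some cylinder $\omega^t$.

A safe theory anticipates every way in which the class could surprise it. Near each path, either its unlikely events are uniformly unlikely under all rival theories, or its forecasts give the path itself positive probability.

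**Theorem 4** *(i) Suppose that $\Lambda$ contains a safe theory. Then there is a rate $\varphi$ such that, in every finite graded test that controls for type-I error on $\Lambda$, announcing this theory has exposure at most $\varphi(\epsilon)$ at all sufficiently small levels.*

*(ii) Suppose that $\Lambda$ contains no safe theory. Then for every rate $\varphi$ there is a finite graded test that controls for type-I error on $\Lambda$ and such that every strategy has $e^\Lambda_\zeta(\epsilon)\ge\varphi(\epsilon)$ for arbitrarily small levels.*

No convexity, closedness or measurability of $\Lambda$ is assumed. Either a single announcement secures some rate against all finite tests, or no amount of randomization secures any rate. Replacing each $P\in\Lambda$ by its countably additive counterpart $\bar P$ does not change which case applies.

For an example of case (ii), let $\Lambda$ contain all i.i.d. theories. A safe $P$ would dominate $\Lambda$ on some cylinder, since $\bar P$ has only countably many atoms. But the nondegenerate i.i.d. laws restrict on that cylinder to uncountably many nonzero, mutually singular measures, which cannot all be absolutely continuous with respect to $\bar P$. So, the exchangeable and the stationary theories fall under (ii).

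For an example of case (i), let $\Lambda$ consist of the countably additive theories on a countable closed set of paths. Any theory that gives positive probability to each of these paths is safe. Such a theory becomes certain of whichever law the data follow. Here it is the uninformed expert who benefits from reasoning inductively.

## 5 Conclusion

The incentive argument for induction depends on how refutation is recorded. If Alice uses a single significance level, or if the stakes are bounded, skepticism allows an uninformed expert to imitate an informed one. If she grades refutations, he cannot imitate one at all levels, and unbounded penalties turn this failure into a screening contract. Induction retains a precise role: it allows the worst-case probability of rejecting an uninformed expert to stay bounded away from zero as tests become more severe.

## 6 Appendix: The Test

**Lemma 1** *Let $\epsilon_1\le1/2$ and $0<\epsilon_{r+1}\le\epsilon_r/2$ for all $r$. There are finite-horizon events $R^P_1\supseteq R^P_2\supseteq\cdots$, depending measurably on the finite-horizon probabilities of $P$, such that:*

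*(a) $P(R^P_r)\le\epsilon_r$ for every $P\in\Delta$ and every $r$;*

*(b) for every strategy $\zeta$ there is a path $\omega$ such that, for infinitely many $r$, $\zeta(\{P:\omega^t\subseteq R^P_r\})\ge8^{-r}$ for some $t$.*

**Proof.** For a finite binary string $s$, let $[s]$ be the event that the outcomes of the odd periods begin with $s$. Let $\tau_k$ be the position of the $k$-th zero in the sequence of outcomes of the even periods, with $\tau_k=\infty$ if there is none. For finite $i$, $\{\tau_k=i\}$ is a finite-horizon event.

Fix $P$. Define a binary sequence $x=x(P)$ recursively, writing $x|r$ for its first $r$ terms. Given $x|r$, choose the next term to minimize $P([x|r+1])$, breaking ties in favor of 0. Then $P([x|r])\le2^{-r}$.

Finite additivity gives $\sum_{i<\infty}P(\tau_k=i)\le1$ for each $k$. So, we can put $n_0=0$ and let $n_r=n_r(P)$ be the least integer $n>n_{r-1}$ such that
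$$\sum_{k=1}^r\ \sum_{n\le i<\infty}P(\tau_k=i)\le\epsilon_r/4 .$$
Define
$$B_r=[x|r]\cap\{n_r\le\tau_k<n_{r+1}\text{ for some }k\le r\}.$$
This is a finite-horizon event, and $P(B_r)\le\epsilon_r/4$. Let $l_r$ be the least integer with $2^{-l_r}\le\epsilon_r/2$, and set
$$R^P_r=[x|l_r]\ \cup\ \bigcup_{q\ge r}B_q. \tag{1}$$

These sets decrease with $r$. For $q\ge l_r$ we have $B_q\subseteq[x|l_r]$, so only finitely many terms in (1) are needed. Hence $R^P_r$ is a finite-horizon event, and finite additivity gives
$$P(R^P_r)\le\epsilon_r/2+\sum_{q\ge r}\epsilon_q/4\le\epsilon_r.$$
The sequence $x$ and the integers $n_q$ are Borel functions of the countably many cylinder probabilities. This proves measurability and (a).

Now fix $\zeta$. Choose positive integers $i_1<i_2<\cdots$ such that $G_k=\{P:n_k(P)\le i_k\}$ has $\zeta(G_k)\ge1-2^{-k}$. For $r\ge k$ and $s\in\{0,1\}^r$, let
$$G_k(r,s)=\{P:\ n_r(P)\le i_k<n_{r+1}(P),\ \ x(P)|r=s\}.$$
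These cells partition $G_k$. Call a cell *heavy* if its $\zeta$-probability is at least $8^{-r}$. The theories that belong to no heavy cell of $G_k$ have probability at most
$$2^{-k}+\sum_{r\ge k}2^r8^{-r},$$
which is summable in $k$. By the Borel–Cantelli lemma, some theory $P'$ belongs to a heavy cell of $G_k$ for every large $k$.

Let $\omega$ be the path whose odd outcomes are $x(P')$ and which has $\tau_k=i_k$ for all $k$. Take a large $k$, let $G_k(r,s)$ be the heavy cell containing $P'$, and put $t=2\max\{r,i_k\}$. Every path in $\omega^t$ lies in $[s]$ and has $\tau_k=i_k$, where $k\le r$. So $\omega^t\subseteq B_r\subseteq R^P_r$ for every $P$ in the cell. Since $r\ge k$ and $k$ is arbitrarily large, (b) follows. ∎

## 7 Appendix: Proofs

Given decreasing events $R^P_r$ and levels $\epsilon_r\downarrow0$, the *associated graded test* has $R^P_\epsilon=R^P_r$ for $\epsilon_r\le\epsilon<\epsilon_{r-1}$, where $\epsilon_0=1$. It controls for type-I error whenever $P(R^P_r)\le\epsilon_r$ for all $P$ and $r$.

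**Proof of Theorem 1.** Choose levels as in Lemma 1, small enough that $\varphi(\epsilon_r)\le8^{-r}$. The associated graded test has the required properties. ∎

**Lemma 2** *Let $\mathcal G$ be a family of bounded $\Sigma$-measurable functions. Suppose that for every $Q\in\Delta$ some $g\in\mathcal G$ has $\int g\,dQ\le c$. Then for every $\delta>0$ some finite convex combination of members of $\mathcal G$ is at most $c+\delta$ on every path.*

**Proof.** Otherwise, the convex hull of $\mathcal G$ is disjoint from $\{h:\sup h<c+\delta\}$, which is an open convex subset of the Banach space of bounded measurable functions. Separate the two sets by a nonzero continuous linear functional. The functional is positive, because the second set is closed under subtracting nonnegative functions. After normalization it is integration against some $Q\in\Delta$. Then $\int g\,dQ\ge c+\delta$ for all $g\in\mathcal G$, a contradiction. ∎

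**Proof of Theorem 2.** Write $R^P_j$ for the rejection set at level $2^{-j}$.

*Step 1: a Polish space of announcements.* There are countably many sets of the form $\{P:C\subseteq R^P_j\}$, with $C$ a cylinder. Each is measurable with respect to countably many evaluations. So, there are events $E_1,E_2,\dots$ such that each of these sets is the preimage of a Borel set under the map $\pi(P)=(P(E_n))_n$.

Give $\Delta$ the coarsest topology that makes all evaluations continuous. It is compact Hausdorff, so $M=\pi(\Delta)$ is a compact metrizable space. The set $R^P_j$ depends only on $m=\pi(P)$, and we denote it by $R_j(m)$.

The topology of a Polish space can be refined to a Polish topology with the same Borel sets in which countably many given Borel sets are open (Kechris (1995), section 13). Do this for the sets $\{m:C\subseteq R_j(m)\}$, and fix a complete metric for the new topology. Then $\{m:\omega\in R_j(m)\}$ is open for every $\omega$ and $j$.

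*Step 2: rich sets of lists.* A *list* is a finite tuple $w=(m_1,\dots,m_N)$ of elements of $M$. Let $g^w_j(\omega)$ be the fraction of its entries $m_i$ with $\omega\in R_j(m_i)$. Say that $w$ is *$K$-fair* to $P$ if
$$\int g^w_j\,dP\le K2^{-j}\quad\text{for all }j.$$
A set of lists is *$K$-rich* if, for every theory, it contains a list that is $K$-fair to that theory. It is *rich* if it is $K$-rich for some $K\ge1$. By control of type-I error, the set of lists of length one is 1-rich.

If a countable union $\bigcup_{i\ge1}V_i$ is $K$-rich, then some $V_i$ is rich. Otherwise, choose for each $i$ a theory $P_i$ to which no list in $V_i$ is $2^iK$-fair. Some list in the union is $K$-fair to $\sum_i2^{-i}P_i$. This list is $2^iK$-fair to $P_i$ for every $i$, a contradiction.

*Step 3: protecting one more level.* Let $W$ be a $K$-rich set of lists of a common length, and fix $j$. Let $W^+$ consist of the lists $w$ that are concatenations of finitely many members of $W$ and satisfy $g^w_j\le3K2^{-j}$ on every path. We claim that $W^+$ is $2K$-rich.

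Fix $P$, and let $W_P$ be the set of members of $W$ that are $2K$-fair to $P$. For any theory $Q$, some member of $W$ is $K$-fair to $(P+Q)/2$. It belongs to $W_P$ and is $2K$-fair to $Q$. By Lemma 2, some finite convex combination of the functions $g^w_j$, $w\in W_P$, is at most $\tfrac52K2^{-j}$ everywhere.

Perturb the weights to rational ones, keeping the combination below $3K2^{-j}$. Concatenate copies of the lists in these proportions. The resulting list belongs to $W^+$. It is $2K$-fair to $P$, because each of its blocks is. This proves the claim.

*Step 4: passing to the limit.* Let $W_0$ be the set of lists of length one, and let $j_0=0$. Suppose that $W_{k-1}$ is a $K$-rich set of lists of a common length. Choose $j_k>j_{k-1}$ with
$$3K2^{-j_k}\le\psi(2^{-j_k}),$$
and form $W_{k-1}^+$ at the level $j_k$. Split it into countably many pieces, each consisting of lists of a common length that are entrywise within $2^{-k}$ of one another. This is possible because $M$ is separable. By Steps 2 and 3, one piece is rich. Call it $W_k$.

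Choose $w_k\in W_k$, and let $\xi_k$ be the empirical distribution of its entries. For $n\ge k\ge1$, the list $w_n$ is a concatenation of members of $W_k$. This has two consequences. First, the Prokhorov distance between $\xi_n$ and $\xi_k$ is at most $2^{-k}$, so $\xi_n$ converges weakly to a Borel probability $\xi$ on $M$. Second,
$$\xi_n(\{m:\omega\in R_{j_k}(m)\})\le\psi(2^{-j_k})\quad\text{for every }\omega.$$
The set in this inequality is open, so the inequality also holds for $\xi$.

Finally, return to the original topology of $M$. A continuous surjection between compact Hausdorff spaces maps the Radon probabilities on the first onto those on the second. So, some Radon probability on $\Delta$ has image $\xi$ under $\pi$. It defines a strategy $\zeta$ with $e_\zeta(2^{-j_k})\le\psi(2^{-j_k})$ for all $k\ge1$. Exposure is monotone in the level, so it tends to zero. ∎

**Proof of Theorem 3.** Part (i) is Lemma 2 applied to the bounded functions $D^P$.

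For part (ii), choose fines $f_1<f_2<\cdots$ with $d(f_r)\ge16^r$. Choose levels as in Lemma 1, small enough that $\epsilon_r\,\tilde d(f_r)\le\eta2^{-r}$. The case of a common disutility is $\tilde d=d$. Let
$$F^P_t(\omega)=\max\{f_r:\ r\le t,\ \omega^t\subseteq R^P_r\},$$
with the maximum of the empty set equal to zero.

Let $\tilde D^P$ be the cost under $\tilde d$. Since the sets $R^P_r$ decrease, for all $K$ and $N$ we have
$$\min\{\tilde D^P,K\}\le\sum_{r<N}\tilde d(f_r)\mathbf 1_{R^P_r}+K\mathbf 1_{R^P_N}.$$
The integral of the right side under $P$ is at most $\eta+K\epsilon_N$. Letting $N\to\infty$ and then $K\to\infty$ shows that the expected cost of an informed expert is at most $\eta$.

Given a strategy $\zeta$, take the path $\omega$ of Lemma 1(b). For infinitely many $r$,
$$\int D^P(\omega)\,d\zeta(P)\ge d(f_r)8^{-r}\ge2^r.$$
So, the integral is infinite. ∎

For Theorem 4, call a cylinder $C$ *tame* if $\sup_{Q\in\Lambda}Q(E_i)\to0$ for every sequence of disjoint finite-horizon events $E_i\subseteq C$.

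**Lemma 3** *There is a countable convex combination $\mu$ of measures $\bar Q$, $Q\in\Lambda$, that dominates $\Lambda$ on every tame cylinder.*

**Proof.** Fix a tame cylinder $C$ and $a>0$. We claim that there are finitely many members of $\Lambda$ and a number $b>0$ with the following property: if each of them gives a finite-horizon event $E\subseteq C$ probability at most $b$, then $Q(E)\le a$ for all $Q\in\Lambda$.

If not, we can choose recursively $Q_n\in\Lambda$ and finite-horizon events $E_n\subseteq C$ such that
$$Q_n(E_n)>a,\qquad Q_m(E_n)\le a2^{-n-2}\ \text{ for }m<n.$$
For each $m$ there is $N$ such that $H_m=E_{m+1}\cup\dots\cup E_N$ satisfies
$$Q(E_n\setminus H_m)\le a2^{-m-2}\quad\text{for all }n>m\text{ and }Q\in\Lambda.$$
Otherwise, successive differences of these increasing unions would contradict tameness. The finite-horizon events
$$A_m=(E_m\setminus H_m)\cap H_1\cap\dots\cap H_{m-1}$$
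are disjoint, and
$$Q_m(A_m)\ge Q_m(E_m)-Q_m(H_m)-\sum_{j<m}Q_m(E_m\setminus H_j)>a/2.$$
This again contradicts tameness, and proves the claim.

Apply the claim to every tame cylinder and to $a=1,1/2,1/3,\dots$. Let $\mu$ give positive weight to $\bar Q$ for each of the countably many theories $Q$ so obtained. If no cylinder is tame, take $\mu=\bar Q$ for any $Q\in\Lambda$. ∎

**Proof of Theorem 4(i).** Let $P$ be safe. Let $Z$ be the set of paths that lie in no cylinder on which $P$ dominates $\Lambda$. This set is closed and consists of atoms of $\bar P$.

A finite-horizon event $V$ disjoint from $Z$ is covered, by compactness, by finitely many cylinders on which $P$ dominates $\Lambda$. Hence
$$\varphi_V(\epsilon)=\sup\{Q(E):\ Q\in\Lambda,\ E\subseteq V\text{ finite-horizon},\ P(E)\le\epsilon\}$$
tends to zero with $\epsilon$. Enumerate these events as $V_1,V_2,\dots$. Choose $b_k$ strictly decreasing to zero such that $\varphi_{V_j}(\epsilon)\le1/k$ whenever $j\le k$ and $\epsilon\le b_k$. Put $\varphi=1/k$ on $(b_{k+1},b_k]$ and $\varphi=1$ above $b_1$. Then $\varphi$ is a rate, and for each $V$ we have $\varphi\ge\varphi_V$ near zero.

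Now take a finite graded test that controls for type-I error. The sets $R^P_\epsilon$ are compact and nested, and their intersection contains no atom of $\bar P$. So $V=R^P_{\epsilon'}$ is disjoint from $Z$ for some $\epsilon'$. For all small $\epsilon\le\epsilon'$, the exposure of $P$ is at most $\varphi_V(\epsilon)\le\varphi(\epsilon)$. ∎

**Proof of Theorem 4(ii).** Let $Y$ be the closed set of paths that lie in no tame cylinder. Let $\Lambda_1$ consist of the theories $P\in\Lambda$ for which some path in $Y$ is not an atom of $\bar P$, and let $\Lambda_2=\Lambda\setminus\Lambda_1$. We define the test separately on the two sets.

*Step 1: choosing a path.* For $P\in\Lambda_1$ we select measurably a path $x=x(P)\in Y$ that is not an atom of $\bar P$. If $Y$ is countable, take the first such path in a fixed enumeration.

If $Y$ is uncountable, it contains a perfect set. So, there are cylinders $U_s$, indexed by finite binary strings and all meeting $Y$, such that $U_{s0}$ and $U_{s1}$ are disjoint subsets of $U_s$. At each step follow the one with smaller $P$-probability, breaking ties in favor of $U_{s0}$. The chosen cylinders shrink to a path in $Y$ that is not an atom. In this case $\Lambda_1=\Lambda$. In both cases $\Lambda_1$ is measurable.

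*Step 2: the test on $\Lambda_1$.* For each cylinder $C$ that is not tame, fix $c_C>0$, disjoint finite-horizon events $E_{C,1},E_{C,2},\dots\subseteq C$, and theories $Q_{C,i}\in\Lambda$ with $Q_{C,i}(E_{C,i})\ge c_C$. Let $c_r$ be the least $c_C$ among the cylinders of length $r$ that are not tame, or 1 if there are none. Choose levels as in Lemma 1 with $\varphi(\epsilon_r)\le c_r4^{-r}$.

For $P\in\Lambda_1$, no cylinder $x^r$ along $x=x(P)$ is tame. Put $n_0=0$, and let $n_r$ be the least $n>n_{r-1}$ with $\sum_{i\ge n}P(E_{x^r,i})\le\epsilon_r/4$. Let $l_r$ be the least $l$ with $P(x^l)\le\epsilon_r/2$. Define
$$B_r=\bigcup_{n_r\le i<n_{r+1}}E_{x^r,i},\qquad R^P_r=x^{l_r}\cup\bigcup_{q\ge r}B_q.$$
Since $B_q\subseteq x^q$, the argument following (1) shows that these are decreasing finite-horizon events, measurable in $P$, with $P(R^P_r)\le\epsilon_r$. Use the associated graded test.

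*Step 3: the test on $\Lambda_2$.* Let $P\in\Lambda_2$. Since $P$ is not safe, there is a path $\omega$ that is not an atom of $\bar P$ and such that $P$ dominates $\Lambda$ on no cylinder containing $\omega$. This path is outside $Y$, so it lies in a tame cylinder. If the measure $\mu$ of Lemma 3 were absolutely continuous with respect to $\bar P$, then $P$ would dominate $\Lambda$ on that cylinder. Hence the part $\mu_P$ of $\mu$ that is singular to $\bar P$ has total mass $\gamma(P)>0$.

Borel sets can be approximated in $(\mu+\bar P)$-measure by finite-horizon events. So, for every finite-horizon event $E$,
$$\mu_P(E)=\inf_{k\ge1}\ \sup\{\mu(E\cap A):\ A\text{ finite-horizon},\ P(A)\le1/k\},$$
which is measurable in $P$. For the same reason, for each $j\ge1$ there is a finite-horizon event $A_j$ with
$$P(A_j)\le2^{-j},\qquad \mu_P(A_j^c)\le\gamma(P)2^{-j-1}.$$
Take the first such event in a fixed enumeration. Use the graded test associated with the events $A_1\cap\dots\cap A_j$ and the levels $2^{-j}$. It controls for type-I error, and $\mu(R^P_\epsilon)\ge\gamma(P)/2$ at every level.

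*Step 4: exposure.* Let $\zeta$ be a strategy. Suppose first that $\zeta(\Lambda_2)>0$. Since $\mu$ is a countable mixture of measures $\bar Q$ with $Q\in\Lambda$,
$$e^\Lambda_\zeta(\epsilon)\ge\int\mu(R^P_\epsilon)\,d\zeta(P)\ge\tfrac12\int_{\Lambda_2}\gamma\,d\zeta>0$$
at every level. This constant exceeds $\varphi(\epsilon)$ for all small $\epsilon$.

Suppose instead that $\zeta(\Lambda_1)=1$. Fix $k\ge2$, and choose $i$ with $\zeta(\{P\in\Lambda_1:n_k(P)\le i\})>1/2$. Partition this set according to the index $r\ge k$ for which $n_r(P)\le i<n_{r+1}(P)$, and to the cylinder $C=x(P)^r$. There are at most $2^r$ cells with index $r$, and $\sum_{r\ge k}2^r4^{-r}\le1/2$. So, some cell $(r,C)$ has probability at least $4^{-r}$.

Every theory in this cell has $E_{C,i}\subseteq R^P_r$. Letting Nature choose $Q_{C,i}$ gives
$$e^\Lambda_\zeta(\epsilon_r)\ge c_r4^{-r}\ge\varphi(\epsilon_r).$$
Since $r\ge k$ and $k$ is arbitrary, the proof is complete. ∎
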